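\documentclass[11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\St}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Iso}{Iso}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{The Distortion of Schur Blocks in the Nonsymmetric Stochastic Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Jin and Bai search for a stochastic matrix with given spectrum among the so-called isospectral matrices, whose real Schur form has normal $2\times2$ blocks. Steidl and Winkler noticed that this restriction had not been justified. They justified it for $3\times 3$ matrices and avoided it in general by conjugating each block with a matrix from $\mathrm{SL}(2)$. We ask how ill-conditioned these additional factors have to be, and whether they can be traded for a larger matrix size.

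For every $n\ge4$, each number greater than one occurs as the least possible condition number for some spectrum of a stochastic $n\times n$ matrix. Thus the assumption of Zhao, Jin and Bai holds exactly for $n\le 3$, and for $n\ge 4$ no compact subset of $\mathrm{SL}(2)$ suffices. On the other hand, the assumption becomes true for every stochastic spectrum after zeros are appended. If there are $t$ conjugate pairs, all at an angle of at least $\vartheta$ from the real axis, then $O(nt^2/\vartheta)$ zeros are enough. Finally, we give spectra with four entries for which the least number of zeros is of exact order $\vartheta^{-2/3}$.
\end{abstract}

\section{Introduction}

The stochastic inverse eigenvalue problem (StIEP) asks for the transition matrix of a Markov chain with prescribed eigenvalues. Up to scaling, it is solvable for the same spectra as its counterpart for nonnegative matrices (NIEP). These spectra were described for $n=3$ in \cite{LL78} and for $n=4$ by Meehan and by Torre-Mayo et al.\ \cite{TM07}, and a criterion for $n=5$ is given in the recent preprint \cite{VG26a}. Boyle and Handelman \cite{BH91} characterized the lists which become spectra when sufficiently many zeros are appended, see \cite{La12} for a constructive version. An overview is given in \cite{JMPP18}.

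Several numerical methods minimize the distance between the stochastic matrices and a set of matrices with the prescribed eigenvalue vector $\Lambda$. Zhao, Jin and Bai \cite{ZJB16} use the set $\Iso(\Lambda)$ of matrices having a real Schur form with normal $2\times2$ diagonal blocks. They assume that $\Iso(\Lambda)$ contains a stochastic matrix whenever StIEP is solvable, and the analogous assumption for NIEP is made in \cite{ZBJ17}. Steidl and Winkler \cite{SW20} pointed out that a proof is missing, gave one for $n=3$, and left the general case open. To be independent of the answer, they conjugate each block with a variable from $\mathrm{SL}(2)$. The model of Wang, Zhao and Bai \cite{WZB20} for doubly stochastic matrices also admits non-normal blocks. By \cite{SW20}, the new variables are bounded on the level sets of the cost function for each fixed $\Lambda$. We know of no result showing that they are ever needed.

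In this paper, we study the \emph{distortion} $\kappa(\Lambda)$, which is the least possible value of the largest condition number of the $\mathrm{SL}(2)$ factors, taken over all stochastic matrices with spectrum $\Lambda$. The assumption in \cite{ZJB16} says that $\kappa(\Lambda)$ always equals $1$. We prove that for each $n\ge4$ the distortion takes every value greater than $1$ and exceeds any given bound on the spectra of an open set of positive stochastic matrices. For fixed $n\ge4$ and small $\delta$, its supremum over the spectra whose nonreal entries have distance at least $\delta$ from the real axis is of exact order $1/\delta$. The closest known obstruction concerns spectra without a diagonalizable nonnegative realization \cite{CL18}. It requires multiple eigenvalues and $n\ge5$, see \cite[Section 9]{JMPP18}, whereas ours appears for four simple eigenvalues.

Our second result is a theorem of Boyle--Handelman type: every stochastic spectrum has distortion $1$ after an explicitly bounded number of zeros is appended. So the model in \cite{ZJB16} misses spectra, but it misses no nonzero spectrum. Our third result shows that the number of zeros cannot be bounded in terms of $n$, even for $n=4$. It rests on an inequality for stochastic matrices of rank four with an eigenvalue near $-1$, whose constant is independent of the matrix size.

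The paper is organized as follows. Section \ref{sec:prelim} introduces the distortion. In Section \ref{sec:rigid}, we present stochastic matrices which are determined by their spectrum, including a $4\times4$ counterexample to the above assumption. They are used in Section \ref{sec:unbounded} to show that the distortion is unbounded. Section \ref{sec:zeros} removes the distortion by appending zeros, and Section \ref{sec:number} deals with the number of zeros. The proof of the inequality needed there is given in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\St(n)$ be the set of (row) stochastic and $\mathrm O(n)$ the set of orthogonal $n\times n$ matrices. We consider vectors
\[
\Lambda=(\lambda_1,\dots,\lambda_s,z_1,\bar z_1,\dots,z_t,\bar z_t),\qquad \lambda_i\in\R,\quad \im z_j>0,\quad s+2t=n,
\]
and call $\Lambda$ \emph{realizable} if it lists the eigenvalues of some $A\in\St(n)$. For $t\ge1$, we set
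\[
\delta(\Lambda)\coloneqq\min_j\im z_j,\qquad \vartheta(\Lambda)\coloneqq\min_j\min\{\arg z_j,\pi-\arg z_j\}.
\]
A \emph{Schur form} of $A$ associated with $\Lambda$ is a block upper triangular matrix $Q^\tT AQ$, $Q\in\mathrm O(n)$, with diagonal blocks $\lambda_1,\dots,\lambda_s,\mu_1,\dots,\mu_t$, where $\mu_j\in\R^{2,2}$ has the eigenvalues $z_j,\bar z_j$. As in \cite{SW20}, the set $\Iso(\Lambda)$ of \emph{isospectral matrices} consists of the real matrices having such a form with $\mu_j=z_j^{[2]}$ for all $j$, where
\[
z^{[2]}\coloneqq(\re z) I_2+(\im z) J_0,\qquad J_0\coloneqq\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The model of Steidl and Winkler allows the blocks
\[
\mu_j=T_{a_j,b_j}\,z_j^{[2]}\,T_{a_j,b_j}^{-1},\qquad T_{a,b}\coloneqq\begin{pmatrix}a&b\\0&1/a\end{pmatrix},\quad a>0,\ b\in\R .
\]

For $\mu\in\R^{2,2}$ with eigenvalues $z,\bar z$, $\im z>0$, we define
\[
\kappa(\mu)\coloneqq\frac{\|\mu-(\re z) I_2\|_2}{\im z}.
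\]
We can write $\mu=Tz^{[2]}T^{-1}$ with $|\det T|=1$. Since $TJ_0T^{-1}=\pm TT^\tT J_0$, the number $\kappa(\mu)=\|T\|_2^2$ is the condition number of $T$. By the QR decomposition of $T$, an orthogonal change of basis reduces $T$ to the form $T_{a,b}$, and then $\kappa(\mu)+\kappa(\mu)^{-1}=a^2+b^2+a^{-2}$.

The \emph{distortion} of a realizable vector $\Lambda$ is
\[
\kappa(\Lambda)\coloneqq\inf\ \max_{1\le j\le t}\kappa(\mu_j),
\]
where the infimum runs over all $A\in\St(n)$ with spectrum $\Lambda$ and all their Schur forms associated with $\Lambda$. For $t=0$ we set $\kappa(\Lambda)\coloneqq1$. Note that $\kappa(\mu_j)$ depends on $Q$ only through the spans of its first $s+2j-2$ and its first $s+2j$ columns. In particular, the order of the real eigenvalues is irrelevant.

\begin{lemma}\label{lem:basic}
For fixed $n$ and $t\ge1$, the following statements hold on the set of realizable vectors:
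\begin{itemize}
\item[\textup{i)}] The infimum defining $\kappa(\Lambda)$ is attained, and $\kappa$ is lower semicontinuous.
\item[\textup{ii)}] We have $\kappa(\Lambda)\le\sqrt{n-1}/\delta(\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Let $\Lambda_l\to\Lambda$ and let $Q_l^\tT A_lQ_l$ be Schur forms associated with $\Lambda_l$ which attain the respective infimum up to $1/l$. Every subsequence of $(A_l,Q_l)$ has an accumulation point in the compact set $\St(n)\times\mathrm O(n)$, and this point gives a Schur form associated with $\Lambda$. Both claims follow from the continuity of $\mu\mapsto\kappa(\mu)$.

ii) One diagonal block equals $1$, so that $\|\mu_j-(\re z_j)I_2\|_F^2\le\|\mu_j\|_F^2\le\|A\|_F^2-1\le n-1$.
\end{proof}

Thus $\kappa(\Lambda)$ is the least bound on the condition numbers of the $T_{a_j,b_j}$ under which the model in \cite{SW20} has an exact solution, and
\[
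\kappa(\Lambda)=1\quad\Longleftrightarrow\quad\Iso(\Lambda)\cap\St(n)\ne\emptyset .
\]
If $\kappa(\Lambda)>1$, then the closed set $\Iso(\Lambda)$ has positive distance from $\St(n)$, so the cost function in \cite{ZJB16} is bounded away from zero. The next lemma expresses the distortion by left eigenvectors, which we write as rows.

\begin{lemma}\label{lem:isotropic}
Let $A\in\R^{n,n}$ have the eigenvalue vector $\Lambda$ with $t\ge1$.
\begin{itemize}
\item[\textup{i)}] If $z_t$ is simple and $wA=z_tw$, $w\ne0$, then every Schur form of $A$ associated with $\Lambda$ fulfills
\[
\frac{\kappa(\mu_t)^2-1}{\kappa(\mu_t)^2+1}=\frac{|ww^\tT|}{\|w\|_2^2}.
\]
\item[\textup{ii)}] Let $W\in\C^{t,n}$ have rank $t$ and $WA=ZW$, where $Z\in\C^{t,t}$ has the eigenvalues $z_1,\dots,z_t$. If $WW^\tT=0$, then $A\in\Iso(\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Let $z_t=\alpha+i\beta$ and $\kappa=\kappa(\mu_t)$. By the singular value decomposition of $T$, we can change the last two columns of $Q$ orthogonally such that $\mu_t=\bigl(\begin{smallmatrix}\alpha&\kappa\beta\\-\beta/\kappa&\alpha\end{smallmatrix}\bigr)$. Then $wQ$ is a multiple of $(0,\dots,0,1,-i\kappa)$.

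ii) The assumptions are preserved if $W$ is multiplied from the left by an invertible matrix. By the complex Schur theorem, we may therefore assume that $WW^*=I_t$ and that $Z$ is upper triangular with diagonal $z_1,\dots,z_t$. Let $w_j$ be the rows of $W$. Since $WW^*=I_t$ and $WW^\tT=0$, the vectors
\[
\sqrt2\im w_1,\ \sqrt2\re w_1,\ \dots,\ \sqrt2\im w_t,\ \sqrt2\re w_t
\]
are orthonormal. Take them as the last $2t$ rows of an orthogonal matrix $Q^\tT$. Then $Q^\tT AQ$ is block upper triangular with a leading $s\times s$ block followed by $z_1^{[2]},\dots,z_t^{[2]}$. The leading block has the real eigenvalues $\lambda_1,\dots,\lambda_s$ and can be triangularized orthogonally.
\end{proof}

\section{Stochastic Matrices Determined by Their Spectrum}\label{sec:rigid}

Let $n\ge4$ and $m\coloneqq n-2$. For $c\in[0,1]$ and $d\in[0,1)$, let $A_n(c,d)\in\St(n)$ have the entries
\[
a_{12}=1,\qquad a_{21}=c,\quad a_{23}=1-c,\qquad a_{ii}=d,\quad a_{i,i+1}=1-d\quad(3\le i\le n),
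\]
where the index $n+1$ means $1$, and zeros elsewhere. Its digraph consists of an $n$-cycle, one reversed arc and $m$ loops.

The weight of a directed cycle in the digraph of a matrix $X$ is the product of the entries along it. Expanding the determinant gives
\begin{equation}\label{eq:cycles}
\det(xI-X)=\sum_{\mathcal F}(-1)^{|\mathcal F|}\prod_{\mathcal C\in\mathcal F}\mathrm{weight}(\mathcal C)\prod_{i\text{ not covered by }\mathcal F}(x-x_{ii}),
\end{equation}
where $\mathcal F$ runs over the families of disjoint cycles of length at least two. Hence $A_n(c,d)$ has the characteristic polynomial
\begin{equation}\label{eq:chi}
\chi(x)=(x^2-c)(x-d)^m-(1-c)(1-d)^m .
\end{equation}
The derivative
\begin{equation}\label{eq:chiprime}
\chi'(x)=(x-d)^{m-1}(nx^2-2dx-mc)
\end{equation}
has only real zeros, so the nonreal eigenvalues of $A_n(c,d)$ are simple.

For $c\ge d^2$, the polynomial $\chi$ attains the bound on the third coefficient in \cite[Theorem 3]{TM07}. The first step of the following proof works out the case of equality in that bound. For other spectra which force the zero pattern of a stochastic matrix, we refer to \cite{KS22,VG26b}.

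\begin{proposition}\label{prop:rigid}
Let $n\ge4$, $d>0$ and $d^2\le c<1$. Up to a permutation similarity, every nonnegative matrix $X$ with characteristic polynomial \eqref{eq:chi} has the form $DA_n(c,d)D^{-1}$ with a positive diagonal matrix $D$. If $X$ is stochastic, we can take $D=I_n$.
\end{proposition}

\begin{proof}
1. Since $n\ge4$, the constant term of $\chi$ does not enter the first three power sums of its zeros. Thus
\[
\tr X=md,\qquad\tr X^2=2c+md^2,\qquad\tr X^3=md^3 .
\]
Order the diagonal entries of $X$ as $x_1\le\dots\le x_n$ and set
\[
\sigma\coloneqq x_1+x_2,\qquad h_i\coloneqq x_i-d\quad(i\ge3),\qquad y_{ij}\coloneqq x_{ij}x_{ji}\quad(i<j).
\]
The first trace gives $\sum_{i\ge3}h_i=-\sigma$ and $\sigma\le 2md/n<2d$. In particular, $x_1^2+x_2^2\le\sigma^2\le2d\sigma$, so the second trace yields
\begin{equation}\label{eq:tr2}
\sum_{i<j}y_{ij}=c+d\sigma-\tfrac12(x_1^2+x_2^2)-\tfrac12\sum_{i\ge3}h_i^2\ \ge\ c-\tfrac12\sum_{i\ge3}h_i^2 .
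\end{equation}
Let $\Omega_\ell$ be the total weight of the cycles of length $\ell$. By $x_i^3=d^3+3d^2h_i+h_i^2(x_i+2d)$, the third trace gives
\begin{equation}\label{eq:tr3}
0=x_1^3+x_2^3-3d^2\sigma+\sum_{i\ge3}h_i^2(x_i+2d)+3\sum_{i<j}y_{ij}(x_i+x_j)+3\Omega_3 .
\end{equation}
Inserting $x_i+x_j\ge\sigma$ and \eqref{eq:tr2}, we obtain
\[
0\ge x_1^3+x_2^3+3\sigma(c-d^2)+\sum_{i\ge3}h_i^2\bigl(x_i+2d-\tfrac32\sigma\bigr).
\]
For $i\ge3$ we have $x_i\ge\sigma/2$, so the last bracket is at least $2d-\sigma>0$. Therefore $x_1=x_2=0$ and $x_i=d$ for $i\ge3$. Now \eqref{eq:tr3} shows that $y_{ij}=0$ unless $(i,j)=(1,2)$, and \eqref{eq:tr2} gives $y_{12}=c$.

2. By Step 1, the families in \eqref{eq:cycles} without a cycle of length at least three contribute $(x^2-c)(x-d)^m$. The other families contribute the nonzero constant $-(1-c)(1-d)^m$, so a cycle of length at least three exists. If $\ell$ is the least such length, their contribution has the leading term $-\Omega_\ell x^{n-\ell}$. Hence $\ell=n$.

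Fix an $n$-cycle. Any further arc which is not a loop forms, with a part of this cycle, a cycle of length between $2$ and $n-1$. This can only be the $2$-cycle on $\{1,2\}$. Thus, after relabeling, $X$ has the zero pattern and the diagonal of $A_n(c,d)$, and $x_{12}x_{21}=c$. A stochastic matrix with these properties equals $A_n(c,d)$. In general, $X$ is irreducible with spectral radius $1$, and $D^{-1}XD$ is stochastic if $D$ carries the Perron vector of $X$ on its diagonal.
\end{proof}

For $n=4$, a nonreal eigenvalue $z$ has the left eigenvector
\begin{equation}\label{eq:w}
w=(w_1,w_2,w_3,w_4)=\Bigl(z,\ 1,\ \frac{1-c}{z-d},\ \frac{z^2-c}{1-d}\Bigr),\qquad\text{and}\qquad w_3^2=\frac{1-c}{1-d}\,w_4 .
\end{equation}

\begin{example}\label{ex:44}
The matrix
\[
A_4(\tfrac12,\tfrac12)=\frac12\begin{pmatrix}0&2&0&0\\1&0&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}
\]
has the characteristic polynomial $\frac14(x-1)(4x^3-x+1)$, whose cubic factor has a pair $z,\bar z$ of nonreal zeros. By Proposition \ref{prop:rigid}, it is the only stochastic matrix with its spectrum $\Lambda$, up to permutation similarity. From \eqref{eq:w} and $4z^3=z-1$ we get
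\[
ww^\tT=z^2+1+(2z^2-1)+(2z^2-1)^2=1-z\ne0 .
\]
By Lemma \ref{lem:isotropic}\textup{i)}, it follows that $\Iso(\Lambda)\cap\St(4)=\emptyset$.
\end{example}

\section{Unbounded Distortion}\label{sec:unbounded}

For $n\le 2$ all stochastic spectra are real, and for $n=3$ it was proved in \cite{SW20} that $\kappa(\Lambda)=1$ for every realizable $\Lambda$. The next theorem covers all other sizes.

\begin{thm}\label{thm:unbounded}
Let $n\ge4$.
\begin{itemize}
\item[\textup{i)}] For every $\kappa_0>1$ there is a realizable $\Lambda\in\C^n$ with $\kappa(\Lambda)=\kappa_0$, whose stochastic realization is unique up to permutation similarity.
\item[\textup{ii)}] There is $\eta_n>0$ such that for all sufficiently small $\delta>0$,
\[
\frac{\eta_n}{\delta}\le\sup\bigl\{\kappa(\Lambda):\Lambda\in\C^n\text{ realizable},\ t\ge1,\ \delta(\Lambda)\ge\delta\bigr\}\le\frac{\sqrt{n-1}}{\delta}.
\]
\item[\textup{iii)}] For every $\kappa_0\ge1$ there is a nonempty, relatively open set of positive matrices in $\St(n)$ whose spectra have distortion greater than $\kappa_0$, for every order of the conjugate pairs.
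\end{itemize}
\end{thm}

\begin{proof}
We follow the path $A(c)\coloneqq A_n(c,c/2)$, $c\in[0,1]$.

1. The row vectors $e_3^\tT A(c)^j$, $j=0,\dots,n-1$, are linearly independent, because their supports reach the indices $3,4,\dots,n,1,2$ one after the other. Hence $A(c)$ is nonderogatory, and so is the map which it induces on a quotient of two invariant subspaces. Therefore no $2\times2$ diagonal block $\mu$ of a block upper triangular matrix $Q^\tT A(c)Q$ is a multiple of $I_2$. For each position of the block, the pairs $(c,Q)\in[0,1]\times\mathrm O(n)$ giving such a block triangular form make up a compact set. Thus there is $\eta_n>0$ such that all these blocks fulfill
\begin{equation}\label{eq:eta}
\|\mu-\tfrac12(\tr\mu)I_2\|_2\ge\eta_n .
\end{equation}

2. The cyclic permutation matrix $A(0)$ has $t_0\coloneqq\lfloor(n-1)/2\rfloor$ conjugate pairs. This is the largest possible number for a stochastic matrix, so having $t_0$ pairs is an open condition in $\St(n)$. The spectrum of $A(1)$ is real. Hence there is a smallest $c_*\in(0,1]$ for which $A(c_*)$ has fewer than $t_0$ pairs. Since the nonreal eigenvalues are simple, we obtain a continuous path of eigenvalue vectors $\Lambda(c)$, $0\le c<c_*$, with $\delta(\Lambda(c))\to0$ as $c\to c_*$.

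In a Schur form of $A(c)$ associated with $\Lambda(c)$, the first $s+2j$ columns of $Q$ span the spectral subspace belonging to the real eigenvalues and the first $j$ pairs. This subspace is unique and depends continuously on $c$. Hence $h(c)\coloneqq\max_j\kappa(\mu_j)$ is well defined and continuous on $[0,c_*)$. We have $h(0)=1$ because $A(0)$ is orthogonal. Proposition \ref{prop:rigid} and \eqref{eq:eta} give
\[
\kappa(\Lambda(c))=h(c)\ge\frac{\eta_n}{\delta(\Lambda(c))},\qquad0<c<c_* .
\]
The intermediate value theorem, applied to $h(c)$ and to $\delta(\Lambda(c))$, yields i) and the lower bound in ii). The upper bound is Lemma \ref{lem:basic}ii).

3. Choose $c\in(0,c_*)$ with $\eta_n/\delta(\Lambda(c))>\kappa_0$. By \eqref{eq:eta}, the spectrum of $A(c)$ has distortion greater than $\kappa_0$ for every order of the pairs. By Lemma \ref{lem:basic}i), this persists in a neighborhood of $A(c)$ in $\St(n)$. The positive matrices are open and dense in $\St(n)$, which proves iii).
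\end{proof}

The bound \eqref{eq:eta} does not depend on the position of the block. So the assumption in \cite{ZJB16} also fails if the real eigenvalues are placed after or between the conjugate pairs.

For NIEP, diagonal similarities give additional freedom. In the model of \cite{ZBJ17} the blocks $z_j^{[2]}$ come first. By the following corollary, this model can fail as well.

\begin{corollary}\label{cor:niep}
For every odd $n\ge5$ there is a realizable $\Lambda\in\C^n$ with a nonreal entry $z$ such that no nonnegative matrix with spectrum $\Lambda$ is orthogonally similar to a block upper triangular matrix with first diagonal block $z^{[2]}$.
\end{corollary}

\begin{proof}
We keep the notation of the previous proof. Since $n$ is odd, $1$ is the only real eigenvalue of $A(c)$ for $c<c_*$. The simple eigenvalue $-1$ of $A(1)$ stays real under small perturbations, so $c_*<1$. Along a sequence $c\uparrow c_*$, a nonreal eigenvalue $z$ of $A(c)$ tends to a multiple real eigenvalue $x$ of $A(c_*)$. By \eqref{eq:chi} we have $x\ne c_*/2$ and $x^2\ne c_*$, and then $x\ne0$ by \eqref{eq:chiprime}. With $d=c/2$, the right eigenvector of $A(c)$ for $z$ is given by
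\[
u_1=1,\qquad u_2=z,\qquad u_l=\frac{z^2-c}{1-c}\Bigl(\frac{z-d}{1-d}\Bigr)^{l-3}\quad(3\le l\le n).
\]
All its entries tend to nonzero real numbers. Hence we can fix $c\in(0,c_*)$ with $\re u_l^2>0$ for all $l$, so that $(Du)^\tT Du\ne0$ for every positive diagonal $D$. By Proposition \ref{prop:rigid}, no nonnegative matrix with spectrum $\Lambda(c)$ has an eigenvector $v$ for $z$ with $v^\tT v=0$. However, a first block $z^{[2]}$ would provide such a vector, namely $v=q_1+iq_2$ with the first two columns of $Q$.
\end{proof}

\section{Appending Zeros}\label{sec:zeros}

For $N\ge n$, let $\Lambda^{(N)}\in\C^N$ arise from $\Lambda$ by adding $N-n$ zeros to the real entries. We want to realize $\Lambda^{(N)}$ by a matrix to which Lemma \ref{lem:isotropic}ii) applies. To this end, we lift a given realization such that $WW^\tT$ is replaced by a positive combination of the matrices $Z^kWW^\tT(Z^\tT)^k$, and we choose the combination such that it vanishes.

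A positive sequence $(a_0,\dots,a_L)$ is \emph{log-concave} if $a_k^2\ge a_{k-1}a_{k+1}$ for $0<k<L$. The convolution of two positive log-concave sequences is again log-concave \cite{Ho74}. Polynomial multiples with positive coefficients go back to Poincar\'e \cite{Po83}. We need a log-concave variant.

\begin{lemma}\label{lem:poly}
Let $\xi=|\xi|\mathrm e^{\pm i\theta}\ne0$ with $\theta\in(0,\pi]$. Then $\xi$ is a zero of a polynomial of degree less than $2\pi/\theta$ with positive, log-concave coefficients.
\end{lemma}

\begin{proof}
Rescaling the variable preserves log-concavity, so we may assume $|\xi|=1$. For $\theta=\pi$ take $1+x$. Otherwise let $\ell\coloneqq\lceil2\pi/\theta\rceil-1\ge2$ and
\[
q_\tau(x)\coloneqq\tau+x+\dots+x^{\ell-1}+\tau x^\ell .
\]
The number $\mathrm e^{-i\ell\theta/2}q_\tau(\mathrm e^{i\theta})$ is real for real $\tau$. For $\tau=0$ and $\tau=1$ it equals
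\[
\frac{\sin((\ell-1)\theta/2)}{\sin(\theta/2)}>0\qquad\text{and}\qquad\frac{\sin((\ell+1)\theta/2)}{\sin(\theta/2)}\le0,
\]
respectively. So it vanishes for some $\tau\in(0,1]$, and this $q_\tau$ has the required properties.
\end{proof}

Next, we construct a chain which moves up by at most one level per step and is stationary after finitely many steps. The truncated distributions in the proof are those used by Diaconis and Fill \cite{DF90} for strong stationary duals.

\begin{lemma}\label{lem:clock}
Let $\omega=(\omega_0,\dots,\omega_L)$ be a positive, log-concave probability vector. Then there is a stochastic matrix $K=(K_{kl})_{k,l=0}^L$ with
\[
K_{kl}=0\ \text{ for }l>k+1,\qquad\omega K=\omega,\qquad\det(xI-K)=x^L(x-1).
\]
\end{lemma}

\begin{proof}
For $0\le k\le L$ set $s_k\coloneqq\omega_0+\dots+\omega_k$ and $p_k\coloneqq s_k^{-1}(\omega_0,\dots,\omega_k,0,\dots,0)$. Further, let $s_{-1}\coloneqq0$, $s_{L+1}\coloneqq1$ and $p_{L+1}\coloneqq p_L=\omega$. We define the $k$-th row of $K$ as
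\[
\omega_k^{-1}\bigl(s_kp_{k+1}-s_{k-1}p_k\bigr).
\]
It sums to one, vanishes for $l>k+1$ and is nonnegative for $l=k+1$. For $l\le k$ we have
\[
K_{kl}=\frac{\omega_l}{\omega_k}\Bigl(\frac{s_k}{s_{k+1}}-\frac{s_{k-1}}{s_k}\Bigr)\ge0 .
\]
Indeed, this is clear for $k\in\{0,L\}$, and $(s_0,\dots,s_L)$ is log-concave as an initial segment of the convolution of $\omega$ with $(1,\dots,1)$. Telescoping gives $p_kK=p_{k+1}$ for $0\le k\le L$. Since $p_0,\dots,p_L$ form a basis, the remaining claims follow.
\end{proof}

The lift below couples a chain with a clock. Other clock lifts are used in \cite{ATS17} to speed up mixing.

\begin{thm}\label{thm:zeros}
Let $A\in\St(n)$ have the eigenvalue vector $\Lambda$ with $t\ge1$. Then there are $N\ge n$ with
\[
N-n<\frac{\pi\,n\,t(t+1)}{2\,\vartheta(\Lambda)}
\]
and a matrix $B\in\Iso(\Lambda^{(N)})\cap\St(N)$. If $A$ is primitive, then $B$ can be chosen primitive.
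\end{thm}

\begin{proof}
1. Let $\vartheta=\vartheta(\Lambda)$. Each product $z_iz_j$ has an argument in $[2\vartheta,2\pi-2\vartheta]$. We multiply the polynomials which Lemma \ref{lem:poly} provides for the $t(t+1)/2$ products with $i\le j$. This gives a multiple
\[
P(x)=\sum_{k=0}^LP_kx^k\quad\text{of}\quad\prod_{i\le j}(x-z_iz_j),\qquad L<\frac{\pi t(t+1)}{2\vartheta},
\]
with positive, log-concave coefficients. After scaling $P$, the numbers $\omega_k\coloneqq\sqrt{P_{L-k}}$ form a log-concave probability vector. Let $K$ be the corresponding matrix from Lemma \ref{lem:clock}.

2. Let $N\coloneqq n(L+1)$ and define the block matrices
\[
B\coloneqq\bigl(K_{kl}A^{k+1-l}\bigr)_{k,l=0}^L\in\R^{N,N},\qquad R\coloneqq\bigl(\omega_0A^L,\ \omega_1A^{L-1},\ \dots,\ \omega_LI_n\bigr)\in\R^{n,N},
\]
where the blocks with $l>k+1$ are zero. Only nonnegative powers of $A$ occur, so $B\in\St(N)$. For any invertible $A$, we have $B=\Delta(K\otimes A)\Delta^{-1}$ with $\Delta=\mathrm{blockdiag}(I_n,A,\dots,A^L)$, and hence
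\[
\det(xI-B)=x^{nL}\det(xI-A).
\]
For fixed $K$, both sides are polynomials in the entries of $A$, so the identity holds for singular $A$ as well. Thus $B$ has the spectrum $\Lambda^{(N)}$. The $l$-th block of $RB$ is $\sum_k\omega_kK_{kl}A^{L+1-l}=\omega_lA^{L+1-l}$, which means
\[
RB=AR .
\]

3. Let the rows of $W_0\in\C^{t,n}$ be a basis of the left spectral subspace of $A$ for $z_1,\dots,z_t$, so that $W_0A=ZW_0$. Then $W\coloneqq W_0R$ has rank $t$ and fulfills $WB=ZW$. Let $\mathcal Z$ be the operator $G\mapsto ZGZ^\tT$ on the complex symmetric $t\times t$ matrices. We obtain
\[
WW^\tT=\sum_{k=0}^L\omega_k^2\,Z^{L-k}W_0W_0^\tT(Z^\tT)^{L-k}=P(\mathcal Z)\bigl(W_0W_0^\tT\bigr).
\]
The characteristic polynomial of $\mathcal Z$ is $\prod_{i\le j}(x-z_iz_j)$, so $P(\mathcal Z)=0$ by the Cayley--Hamilton theorem. Lemma \ref{lem:isotropic}ii) shows that $B\in\Iso(\Lambda^{(N)})$.

4. Let $A$ be primitive with stationary distribution $y>0$. Then $yR$ is a positive stationary distribution of $B$, so $B$ has no transient states. Its eigenvalue $1$ is simple and is the only one of modulus one. Hence $B$ is primitive.
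\end{proof}

The theorem of Boyle and Handelman \cite{BH91} states that a self-conjugate list of nonzero numbers with power sums $\Sigma_k$ is the nonzero spectrum of a primitive matrix with spectral radius $1$ if and only if
\begin{itemize}
\item[a)] it contains $1$ exactly once and all other entries have modulus less than $1$,
\item[b)] for all $k,l\ge1$ we have $\Sigma_k\ge0$, and $\Sigma_k>0$ implies $\Sigma_{kl}>0$.
\end{itemize}
Such a matrix is diagonally similar to a stochastic one, and matrices with real spectrum are always isospectral. This gives the following consequence.

\begin{corollary}
A self-conjugate list of nonzero numbers is the nonzero spectrum of a primitive, stochastic, isospectral matrix if and only if it fulfills \textup{a)} and \textup{b)}.
\end{corollary}

\section{Number of Zeros}\label{sec:number}

For a realizable $\Lambda\in\C^n$, let $\nu(\Lambda)$ be the least value of $N-n$ with $\kappa(\Lambda^{(N)})=1$. It is finite by Theorem \ref{thm:zeros}. A lower bound has to deal with realizations of large size, for which Proposition \ref{prop:rigid} gives no information. We use the following inequality instead, which is proved in the appendix. By $\|\cdot\|_\infty$ we denote the maximum norm and the induced operator norms, also on subspaces.

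\begin{proposition}\label{prop:rotation}
Let $M\in\St(N)$ be diagonalizable. Assume that its nonzero eigenvalues are simple and equal to $1$, $-1+\gamma$, $\zeta$ and $\bar\zeta$, where
\[
0<\gamma\le\tfrac14,\qquad\re\zeta\ge\tfrac14,\qquad|\zeta|\le\tfrac12,\qquad\im\zeta>0 .
\]
Let $\Pi$ be the spectral projection onto the invariant plane $\mathcal U\subset\R^N$ belonging to $\zeta,\bar\zeta$, and define $J\colon\mathcal U\to\mathcal U$ by $M|_{\mathcal U}=(\re\zeta)I+(\im\zeta)J$. Then
\[
\|\Pi\|_\infty\le C\qquad\text{and}\qquad\im\zeta\le C\gamma\,\|J\|_\infty
\]
with an absolute constant $C$.
\end{proposition}

\begin{thm}\label{thm:number}
Let $\Lambda_k$ be the eigenvalue vector of $A_4(1-k^{-2},1-k^{-1})$. For large $k$ it contains one conjugate pair, and $k^{3/2}\vartheta(\Lambda_k)\to1/\sqrt2$. There is $\eta>0$ such that for all sufficiently large odd $k$:
\begin{itemize}
\item[\textup{i)}] $\kappa\bigl(\Lambda_k^{(N)}\bigr)\ge\eta\sqrt{k/N}$ whenever $4\le N\le k$,
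\item[\textup{ii)}] $\eta k\le\nu(\Lambda_k)\le10k$.
\end{itemize}
In particular, $\nu(\Lambda_k)$ is of exact order $\vartheta(\Lambda_k)^{-2/3}$ for these $k$.
\end{thm}

\begin{proof}
1. Let $c=1-k^{-2}$ and $d=1-k^{-1}$. Since $\chi(-1)>0>\chi(-\sqrt c)$, there is an eigenvalue $r\in(-1,-1+k^{-2})$. The substitution $x=d+k^{-3/2}y$ turns $k^4\chi(x)$ into a polynomial in $y$ which converges locally uniformly to $-2y^2-1$. By Hurwitz's theorem, $\Lambda_k=(1,r,z,\bar z)$ with
\[
z=1-k^{-1}+k^{-3/2}\bigl(i/\sqrt2+o(1)\bigr).
\]
This proves the claim on $\vartheta$. For odd $k$, it also follows that
\begin{equation}\label{eq:powers}
r^k=-1+\gamma,\quad 0<\gamma\le\frac1k,\qquad\zeta\coloneqq z^k\to\frac1{\mathrm e},\qquad\sqrt k\,\im\zeta\to\frac1{\sqrt2\,\mathrm e}.
\end{equation}

2. Let $B\in\St(N)$, $N\le k$, have the spectrum $\Lambda_k^{(N)}$. The $k$-th power annihilates the nilpotent part of $B$, so Proposition \ref{prop:rotation} applies to $M\coloneqq B^k$ for large odd $k$. Here $\mathcal U$ and $\Pi$ are also the invariant plane and the spectral projection of $B$ for $z,\bar z$, and $B|_{\mathcal U}=(\re z)I+(\im z)J$.

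Let $\mu$ be the $2\times2$ block of a Schur form $Q^\tT BQ$ and let $Q_0\in\R^{N,2}$ consist of the last two columns of $Q$. Then $Q_0^\tT B=\mu Q_0^\tT$. The other columns of $Q$ span the kernel of $\Pi$, so $f=\Pi Q_0Q_0^\tT f$ for $f\in\mathcal U$. Consequently,
\[
\|Jf\|_\infty\le C\|Q_0^\tT Jf\|_2\le C\kappa(\mu)\|Q_0^\tT f\|_2\le C\kappa(\mu)\sqrt N\,\|f\|_\infty,\qquad f\in\mathcal U .
\]
Proposition \ref{prop:rotation} now gives $\im\zeta\le C^2\gamma\,\kappa(\mu)\sqrt N$, and i) follows from \eqref{eq:powers}. In particular, $\kappa(\Lambda_k^{(N)})=1$ implies $N\ge\min\{1,\eta^2\}k$. After decreasing $\eta$, this is the lower bound in ii).

3. For the upper bound we split states, a standard operation in symbolic dynamics. The left eigenvector \eqref{eq:w} of $A\coloneqq A_4(c,d)$ fulfills
\[
w_2^2=1,\qquad w_4=kw_3^2,\qquad w_1^2=cw_2^2+w_3^2,\qquad w_4\to-2 .
\]
Together with $w_4^2-2(\re w_4)w_4+|w_4|^2=0$, this yields
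\[
w_1^2+\bigl(|w_4|^2-c\bigr)w_2^2+\bigl(-2k\re w_4-1\bigr)w_3^2+w_4^2=0 .
\]
Dividing by the third coefficient, we get $\sum_j\alpha_jw_j^2=0$, where $\alpha_j\in(0,1]$ for large $k$. The numbers $m_j\coloneqq\lceil1/\alpha_j\rceil$ have the sum $N=(\frac{28}3+o(1))k$. Since $1/m_j\le\alpha_j\le1$, there are probability row vectors $p_j\in\R^{m_j}$ with $\|p_j\|_2^2=\alpha_j$. Let
\[
R\coloneqq\mathrm{blockdiag}(p_1,\dots,p_4)\in\R^{4,N},\qquad E\coloneqq\mathrm{blockdiag}(1_{m_1},\dots,1_{m_4})\in\R^{N,4},
\]
where $1_m$ is the column of $m$ ones. Then $RE=I_4$, so $B\coloneqq EAR\in\St(N)$ has the spectrum $\Lambda_k^{(N)}$ and the left eigenvector $wR$ for $z$. Since $(wR)(wR)^\tT=\sum_j\alpha_jw_j^2=0$, Lemma \ref{lem:isotropic}ii) gives $B\in\Iso(\Lambda_k^{(N)})$.
\end{proof}

\begin{remark}
For $n=4$ and small $\vartheta$, Theorems \ref{thm:zeros} and \ref{thm:number} place the supremum of $\nu(\Lambda)$ over the realizable vectors with $\vartheta(\Lambda)\ge\vartheta$ between a constant times $\vartheta^{-2/3}$ and $4\pi\vartheta^{-1}$. We have determined the exact order only for the vectors $\Lambda_k$, not for this supremum.
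\end{remark}

\section*{Appendix}

We prove Proposition \ref{prop:rotation} and use its notation throughout. All norms are maximum norms, inequalities between vectors are meant componentwise, and $C$ denotes absolute constants which may change from line to line. Roughly speaking, the almost nonnegative vectors in $\mathcal U$ form a pointed cone which $M$ preserves up to an error of order $\gamma$, and this limits the angle by which $M$ can rotate $\mathcal U$.

Let $\rho\coloneqq-1+\gamma$. Since $M$ is diagonalizable, it is annihilated by the real polynomial
\[
\Phi(x)\coloneqq x(x-1)(x-\rho)(x-\zeta)(x-\bar\zeta)=\sum_{j=1}^5\varphi_jx^j,\qquad\sum_j|\varphi_j|\le9 .
\]
Each of the numbers $1$ and $\rho$ has distance at least $\frac12$ from the other zeros of $\Phi$. By Lagrange interpolation, their spectral projections $\Pi_1$ and $\Pi_\rho$ are polynomials in $M$ of degree four whose coefficients are bounded by $C$. Moreover,
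\begin{equation}\label{eq:split}
M=\Pi_1+\rho\Pi_\rho+M\Pi .
\end{equation}
Every invertible operator $Y$ on a plane fulfills
\begin{equation}\label{eq:inverse}
Y^{-1}=\bigl((\tr Y)I-Y\bigr)/\det Y .
\end{equation}
For $Y=M|_{\mathcal U}$ this gives $\|Y^{-1}\|\le(2|\zeta|+1)/|\zeta|^2\le24$, that is,
\begin{equation}\label{eq:24}
\|Mf\|\ge\tfrac1{24}\|f\|,\qquad f\in\mathcal U .
\end{equation}
By \eqref{eq:split} and \eqref{eq:24} we have $\|\Pi\|\le C$, which is the first claim.

Choose $v\in\R^N$ with $Mv=\rho v$ and $\|v\|=|v_{i_0}|=1$, and define $g\in\R^N$ by $g_i\coloneqq1-|v_i|+\gamma$. The next lemma is a quantitative form of the classical argument showing that a chain of period two has a symmetric spectrum.

\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

\begin{lemma}\label{lem:dominate}
Every $f\in\mathcal U$ fulfills $|f|\le C\|f\|\,g$.
\end{lemma}

\begin{proof}
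Fix $i$ and choose $\epsilon\in\{\pm1\}$ with $\epsilon v_i=|v_i|$. Then $|v_l-(-1)^j\epsilon|=1-(-1)^j\epsilon v_l$ for all $l$. With the componentwise product $\circ$, we obtain for $j\ge1$ that
\begin{align*}
\bigl|\bigl(M^j(f\circ v)\bigr)_i-(-1)^j\epsilon\,(M^jf)_i\bigr|
&\le\|f\|\sum_l(M^j)_{il}\bigl(1-(-1)^j\epsilon v_l\bigr)\\
&=\|f\|\bigl(1-(1-\gamma)^j|v_i|\bigr)\le j\|f\|g_i .
\end{align*}
We combine these differences with the coefficients $\varphi_j$. Since $\Phi(M)=0$, the operator $Y\coloneqq\Phi(-M)|_{\mathcal U}$ fulfills
\begin{equation}\label{eq:Y}
|Yf|\le45\|f\|\,g,\qquad f\in\mathcal U .
\end{equation}
Further, $\|Y\|\le9$, $|\tr Y|\le18$ and $\det Y=|\Phi(-\zeta)|^2$, where
\[
|\Phi(-\zeta)|=|\zeta|\,|\zeta+1|\,|\zeta+\rho|\,|2\zeta|\,|2\re\zeta|\ge\tfrac1{64}.
\]
By \eqref{eq:inverse} we get $\|Y^{-1}\|\le C$. It remains to apply \eqref{eq:Y} to $Y^{-1}f$.
\end{proof}

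For $f\in\mathcal U$, let $f_+$ be the componentwise positive part and $\Gamma(f)\coloneqq M\Pi f_+\in\mathcal U$.

\begin{lemma}\label{lem:positive}
There is an absolute constant $C_1$ with $\|\Gamma(f)-Mf_+\|\le C_1\gamma\|f\|$ for all $f\in\mathcal U$.
\end{lemma}

\begin{proof}
We have $(M^j|v|)_{i_0}\ge|\rho|^j\ge1-j\gamma$, and hence $(M^jg)_{i_0}\le(j+1)\gamma$. By Lemma \ref{lem:dominate},
\[
0\le(M^jf_+)_{i_0}\le C\gamma\|f\|,\qquad j=0,\dots,4 .
\]
Therefore the entries of $\Pi_1f_+$ and $\Pi_\rho f_+$ with index $i_0$ have modulus at most $C\gamma\|f\|$. These two vectors are multiples of $1_N$ and of $v$, so both attain their norm at $i_0$. The claim follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rotation}]
It remains to show the second claim. Let $\sigma\coloneqq96C_1\gamma$. Since $J^2=-I$, we have $\|J\|\ge1$, so there is nothing to prove if $\sigma>\frac1{96}$. Assume $\sigma\le\frac1{96}$ and consider the compact set
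\[
\mathcal K\coloneqq\{f\in\mathcal U:\|f\|=1,\ f\ge-\sigma1_N\}.
\]

1. Let $f\in\mathcal U$ with $\|f\|=1$ and $\|Mf_+\|\ge\frac1{48}$. By Lemma \ref{lem:positive}, we have $\|\Gamma(f)\|\ge\frac1{96}$ and $\Gamma(f)\ge-\frac\sigma{96}1_N$, so that $\Gamma(f)/\|\Gamma(f)\|\in\mathcal K$. For any $f\in\mathcal U$ of norm one, this applies to $f$ or to $-f$, by \eqref{eq:24} and $Mf=Mf_+-M(-f)_+$. Hence $\mathcal K\ne\emptyset$. It also applies to every $f\in\mathcal K$, because then $\|f_+-f\|\le\sigma$. Thus
\begin{equation}\label{eq:invariant}
\Gamma(f)/\|\Gamma(f)\|\in\mathcal K\qquad\text{and}\qquad\|\Gamma(f)-Mf\|\le2\sigma\qquad\text{for all }f\in\mathcal K .
\end{equation}

2. The convex hull of $\mathcal K$ does not contain $0$. Otherwise, Carath\'eodory's theorem would give a convex combination $\alpha_1f_1+\alpha_2f_2+\alpha_3f_3=0$ of elements of $\mathcal K$ with $\alpha_1\ge\frac13$. Some entry of $f_1$ equals $1$, and the same entry of the combination is at least $\frac13-\sigma>0$, a contradiction.

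Consequently, $\mathcal K$ lies in an open half-plane of $\mathcal U$ whose boundary passes through $0$. We identify $\mathcal U$ with $\C$ such that $J$ is the multiplication by $i$, and choose $f\in\mathcal K$ with the largest argument within this half-plane. Then
\[
\mathcal K\subset\{\alpha f+\beta Jf:\alpha\in\R,\ \beta\le0\}.
\]

3. By \eqref{eq:invariant}, the vector $\Gamma(f)$ lies in the same closed half-plane. Since $Mf=(\re\zeta)f+(\im\zeta)Jf$, it follows that
\[
Mf-\Gamma(f)=\alpha f+\beta Jf\qquad\text{with}\quad\alpha\in\R,\quad\beta\ge\im\zeta .
\]
This vector has norm at most $2\sigma$, and $\alpha I-\beta J$ maps it to $(\alpha^2+\beta^2)f$. Therefore
\[
\alpha^2+\beta^2\le2\sigma\bigl(|\alpha|+\beta\|J\|\bigr)\le2\sqrt2\,\sigma\|J\|\sqrt{\alpha^2+\beta^2}.
\]
We conclude that $\im\zeta\le\beta\le192\sqrt2\,C_1\gamma\|J\|$.
\end{proof}

\end{document}
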